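# One Long Edge: A Simple Proof of the Nonadaptive Rate in Noisy Linear Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A point of $\mathbb R^d$ is to be recovered from $T$ unit linear queries, chosen deterministically in advance and answered with adversarial error at most $\delta$. Dewasurendra proved that, for fixed $d\ge2$, the minimax error exceeds the Jung limit $J_d\delta=\sqrt{2d/(d+1)}\,\delta$ by $\Theta_d(\delta T^{-2/(d-1)})$. His lower bound rotates a simplex at random until all of its edges avoid the queries. We show that only one edge needs to avoid them. The result is an elementary proof of the full theorem, with explicit constants, that uses no probability, rotations or spherical-cap estimates. It also determines, up to factors depending on $d$, the excess error of each sufficiently dense design. Separately, we reprove his high-dimensional limit for $\log T/d\to\alpha\in(0,\infty)$. There we keep the random rotation but dispense with the sphere-covering theorem.

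## 1 Introduction

A reconstructor wants to locate a hidden point $x^\star\in\mathbb R^d$. It submits unit vectors $v_1,\dots,v_T$, and an adversary returns numbers $r_1,\dots,r_T$ with

$$|r_i-\langle v_i,x^\star\rangle|\le\delta. \tag{1}$$

The reconstructor then names a point and pays its Euclidean distance from $x^\star$.

Filmus et al. (2026) introduced this game. They showed that the optimal error tends to $J_d\delta$, where $J_d=\sqrt{2d/(d+1)}$, and that adaptive queries approach this limit doubly exponentially fast for fixed $d\ge2$. Dewasurendra determined the rate when all queries are fixed beforehand. We write $\mathrm{OPT}^{\mathrm{na}}_d(T,\delta)$ for the minimax error of such deterministic nonadaptive strategies.

**Our results.** Our main contribution is a simpler proof of Dewasurendra's Theorem 1, which we obtain in the following explicit form.

**Theorem 1 (Rate in fixed dimension).** *Let $d\ge2$, $\delta>0$ and $T\ge(32d)^{(d-1)/2}$. Then*

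$$\frac{\delta\,T^{-2/(d-1)}}{4(d+1)^2}\;\le\;\mathrm{OPT}^{\mathrm{na}}_d(T,\delta)-J_d\delta\;\le\;23d\,\delta\,T^{-2/(d-1)}.$$

*The lower bound holds for every $T\ge1$.*

Table 1: Ingredients of the two proofs of Theorem 1. Both use Jung's theorem for the upper bound and midpoint answers for the lower bound.

| Step | Dewasurendra | This paper |
|---|---|---|
| Hidden set | regular simplex, randomly rotated and expanded | $d+1$ explicit points |
| Edges that must avoid the queries | all $\binom{d+1}{2}$ | one |
| Why they can | Haar measure, cap estimate, union bound | volume of a cylinder |
| Good design | maximal packing, cap estimate | grid on a cube |

The same grid and cylinder give a self-contained proof of his second theorem.

**Theorem 2 (Exponential budgets).** *If $\delta>0$ and $\log T(d)/d\to\alpha\in(0,\infty)$ as $d\to\infty$, then*

$$\frac{\mathrm{OPT}^{\mathrm{na}}_d(T(d),\delta)}{\delta}\longrightarrow\sqrt{\frac{2}{1-e^{-2\alpha}}}.$$

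Theorem 1 comes from a statement about individual designs. A *design* is a nonempty finite list $V$ of unit queries. Let $\mathrm{err}(V,\delta)$ be its worst-case error under the best estimator, and define its *gap* by

$$\sigma(V)=\max_{\|u\|=1}\ \min_{v\in V}\ \mathrm{dist}(u,\mathbb Rv),\qquad\text{where }\ \mathrm{dist}(u,\mathbb Rv)^2=1-\langle u,v\rangle^2 .$$

**Theorem 3 (The gap controls the error).** *For $d\ge2$, $\delta>0$ and every design $V$ with gap $\sigma$,*

$$J_d+\frac{\sigma^2}{(d+1)^2}\;\le\;\frac{\mathrm{err}(V,\delta)}{\delta}\;\le\;\frac{J_d}{\sqrt{1-\sigma^2}},$$

*where the right side is $+\infty$ if $\sigma=1$.*

The lower bound is the new part. It shows that every design with $\sigma^2\le1/2$ has excess error $\Theta_d(\delta\sigma^2)$. In fixed dimension, a sequence of designs therefore attains the optimal rate exactly when its gaps are $O_d(T^{-1/(d-1)})$.

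**Proof idea.** The adversary can hide a set whenever no query separates two of its points by more than $2\delta$. An edge of length $2\delta$ passes this test in every direction, so it needs no attention. Start from a regular simplex of side $2\delta$ and lengthen a single edge, keeping all other edge lengths fixed. If the long edge points along the direction farthest from the queries, it can be lengthened by a factor $\sqrt{1+\sigma^2}$. The squared error is at least the variance of the vertices, which is a fixed multiple of the sum of the squared edge lengths. One long edge thus forces an excess of order $\delta\sigma^2$.

## 2 Model and geometric reduction

Throughout, $d\ge2$. Formally,

$$\mathrm{err}(V,\delta)=\inf_A\ \sup_{(x^\star,r)\text{ satisfying (1)}}\|A(r)-x^\star\|,\qquad \mathrm{OPT}^{\mathrm{na}}_d(T,\delta)=\inf_{|V|=T}\mathrm{err}(V,\delta),$$

where $A$ ranges over all maps from answer vectors to $\mathbb R^d$. A shorter design can be padded with queries whose answers are ignored. Rescaling points and answers shows that both quantities are proportional to $\delta$. We therefore set $\delta=1$ and drop it from the notation.

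**Lemma 4 (Hiding $d+1$ points).** *Suppose $x_0,\dots,x_d\in\mathbb R^d$ satisfy $|\langle v,x_i-x_j\rangle|\le2$ for all $v\in V$ and all $i,j$. Then*

$$\mathrm{err}(V)^2\ge\frac1{(d+1)^2}\sum_{i<j}\|x_i-x_j\|^2 .$$

*Proof.* For each $v\in V$, the numbers $\langle v,x_i\rangle$ lie in an interval of length $2$. Answer $v$ with its midpoint. These answers satisfy (1) whichever $x_i$ is the secret. If the estimator outputs $z$ on them, then

$$\sum_{i<j}\|x_i-x_j\|^2=(d+1)\sum_i\|x_i-z\|^2-\Big\|\sum_i(x_i-z)\Big\|^2\le(d+1)^2\max_i\|x_i-z\|^2 .$$

Take the $x_i$ farthest from $z$ as the secret. $\square$

*Proof of Theorem 3.* For the lower bound, let $u$ attain the maximum defining $\sigma$. Then $\langle u,v\rangle^2\le1-\sigma^2$ for every $v\in V$. Put $a=\sqrt{1+\sigma^2}$, choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $u^\perp$, and consider the $d+1$ points

$$x_i=\sqrt2\,e_i\quad(1\le i\le d-1),\qquad x_0,\,x_d=t(e_1+\dots+e_{d-1})\pm au .$$

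The squared distance from $x_0$ or $x_d$ to any of $x_1,\dots,x_{d-1}$ is $(d-1)t^2-2\sqrt2\,t+2+a^2$. This is at most $4$ at $t=0$ and tends to infinity with $t$, so we can choose $t$ to make it equal $4$. Now all pairwise distances are $2$, except that $x_0-x_d=2au$.

The pairs at distance $2$ satisfy the hypothesis of Lemma 4 because queries are unit vectors. So does the long pair, since

$$|\langle v,2au\rangle|\le2\sqrt{(1+\sigma^2)(1-\sigma^2)}\le2 .$$

With $y=\sigma^2/(d+1)^2$, the lemma gives

$$\mathrm{err}(V)^2\ge\frac{4\binom{d+1}{2}+4\sigma^2}{(d+1)^2}=J_d^2+4y\ge(J_d+y)^2,$$

where the last step uses $2J_d+y\le4$.

For the upper bound, assume $\sigma<1$, and let $x,x'$ be consistent with the same answers. By the definition of $\sigma$, some $v\in V$ satisfies

$$\sqrt{1-\sigma^2}\,\|x-x'\|\le|\langle v,x-x'\rangle|\le2 .$$

The closed set of consistent points thus has diameter at most $2/\sqrt{1-\sigma^2}$. Jung's theorem states that a compact subset of $\mathbb R^d$ of diameter $D$ lies in a ball of radius $J_dD/2$ (Jung, 1901; Appendix A recalls the proof). Output the center of this ball. $\square$

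## 3 Fixed dimension

It remains to see how small the gap can be. Write $\omega_k$ for the volume of the unit ball in $\mathbb R^k$. The $d$-ball contains the double cone over its equatorial disc and lies in the cylinder of length $2$ over that disc. Hence

$$\tfrac2d\,\omega_{d-1}\le\omega_d\le2\omega_{d-1}. \tag{2}$$

**Lemma 5 (Size of the gap).**

(a) *Every design with $T$ queries has $\sigma\ge\frac12T^{-1/(d-1)}$.*

(b) *For each integer $n\ge1$, there is a design $G_n$ with $dn^{d-1}$ queries and $\sigma(G_n)\le\sqrt d/n$.*

*Proof.* (a) Every point of the unit ball is within $\sigma$ of a query line. So $T$ cylinders of radius $\sigma$ and length $2$ cover the ball, and $\omega_d\le2T\omega_{d-1}\sigma^{d-1}$. By (2), $\sigma^{d-1}\ge1/(dT)$. Finally, $d\le2^{d-1}$.

(b) Divide each of the $d$ facets of $[-1,1]^d$ on which some coordinate equals $+1$ into $n^{d-1}$ cubes of side $2/n$. Query the directions of their centers. Every unit vector $u$ has a multiple $\lambda u$, with $|\lambda|\ge1$, in one of these facets. That multiple is within $\sqrt d/n$ of a center $g$, so $u$ is within $\sqrt d/n$ of $g/\lambda$. $\square$

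*Proof of Theorem 1.* The lower bound is Theorem 3 combined with Lemma 5(a).

For the upper bound, note that $T\ge d$, and take $n=\lfloor(T/d)^{1/(d-1)}\rfloor$. Then $G_n$ has at most $T$ queries, and $n\ge\frac12(T/d)^{1/(d-1)}\ge\frac14T^{1/(d-1)}$. Its gap satisfies

$$\sigma^2\le16d\,T^{-2/(d-1)}\le\tfrac12 .$$

In this range $(1-\sigma^2)^{-1/2}\le1+\sigma^2$. Theorem 3 therefore bounds the excess by $\sqrt2\,\sigma^2\le23d\,T^{-2/(d-1)}$. $\square$

## 4 Exponential budgets

This section is not needed for Theorem 1. Fix a unit vector $v$, let $U$ be uniform on the unit sphere, and put $p(s)=\Pr\{\mathrm{dist}(U,\mathbb Rv)\le s\}$.

**Lemma 6 (Caps).** *For $0<s<1$, we have $s^{d-1}/d\le p(s)\le d\,s^{d-1}$.*

*Proof.* The convex sector $S=\{x:\|x\|\le1,\ \langle x,v\rangle\ge\sqrt{1-s^2}\,\|x\|\}$ has volume $p(s)\omega_d/2$. It lies in a cylinder of radius $s$ and length $1$. It contains $0$, $v$, and the disc of radius $s$ perpendicular to $v$ with center $\sqrt{1-s^2}\,v$. It therefore contains two cones on opposite sides of this disc whose heights sum to $1$. Thus

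$$\omega_{d-1}s^{d-1}/d\le p(s)\omega_d/2\le\omega_{d-1}s^{d-1},$$

and (2) finishes the proof. $\square$

*Proof of Theorem 2.* Put $s_+=(d^3/T)^{1/(d-1)}$ and $s_-=(d^3T)^{-1/(d-1)}$. Both tend to $e^{-\alpha}$. Since $J_d\to\sqrt2$, it suffices to prove that, once $s_++d^{-1/2}<1$,

$$\frac{J_d}{\sqrt{1-s_-^2}}\le\mathrm{OPT}^{\mathrm{na}}_d(T)\le\frac{J_d}{\sqrt{1-(s_++d^{-1/2})^2}}. \tag{3}$$

For the upper bound, draw $T$ independent uniform queries. A given $g\in G_d$ is farther than $s_+$ from every query line with probability

$$(1-p(s_+))^T\le\exp(-Ts_+^{d-1}/d)=e^{-d^2}.$$

Since $|G_d|=d^d<e^{d^2}$, some design $V$ leaves no such $g$. By Lemma 5(b), every unit vector is within $d^{-1/2}$ of its projection $\lambda g$ onto the line of some $g\in G_d$, and $|\lambda|\le1$. Hence $\sigma(V)\le s_++d^{-1/2}$, and Theorem 3 applies.

The lower bound is Dewasurendra's argument. Fix $V$ and rotate a regular simplex of side $2$ uniformly at random. Each unit edge direction is uniform on the sphere. The probability that some edge direction is within $s_-$ of some query line is thus at most

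$$\binom{d+1}{2}\,T\,d\,s_-^{d-1}=\frac{d+1}{2d}<1 .$$

Choose a rotation for which this does not happen, and dilate the simplex by $(1-s_-^2)^{-1/2}$. Its vertices satisfy the hypothesis of Lemma 4, which gives the left side of (3). $\square$

## 5 Related work and limitations

**Linear reconstruction.** Theorems 1 and 2, apart from the explicit constants, are due to Dewasurendra. The upper bound of Theorem 3 is his Proposition 4. The route from a net to a diameter bound to Jung's theorem already appears in Filmus et al. (2026), who note that it gives excess $O(\delta T^{-2/(d-1)})$ and trace the approach to Moran & Nesterova (2025). Answering with midpoints to hide a simplex is also their device. Dewasurendra observes that hiding two points along a missed direction cannot reach $J_d\delta$, and so he makes every edge avoid the queries. Our step is to complete those two points to a simplex whose other edges need no avoidance.

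**Simplices and variance.** The identity in Lemma 4 is classical. Lim & McCann (2022) develop the connection between variance and Jung's theorem. Corsten & Frankl (2018) also deform a regular simplex to raise its circumradius, with a different deformation and for a problem in Euclidean Ramsey theory.

**Spherical covering.** The grid and the volume comparisons are standard, and covering by random caps goes back at least to Rogers (1963). Dewasurendra's proof of Theorem 2 cites the density bounds of Böröczky & Wintsche (2003) and Dumer (2007). Section 4 shows that a union bound over the grid is enough for this purpose.

**Limitations.** As in the original theorems, strategies are deterministic. A single long edge yields a lower constant of order $d^{-2}$. This suffices in fixed dimension, but the rotation bound in (3) depends better on $d$, and we still use it for Theorem 2. We do not treat Dewasurendra's upper bound for batched strategies.

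## 6 Conclusion

In fixed dimension, the excess error of a sufficiently dense nonadaptive design is comparable to $\delta$ times the square of its gap. Jung's theorem gives one inequality, and a simplex with one long edge gives the other. The rate $T^{-2/(d-1)}$ then follows by comparing a ball with $T$ cylinders and by querying a grid.

## References

Károly Böröczky Jr. and Gergely Wintsche. Covering the sphere by equal spherical balls. In *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*, pp. 235–251. Springer, 2003.

Jan Corsten and Nóra Frankl. A note on diameter-Ramsey sets. *European Journal of Combinatorics*, 71:51–54, 2018.

Pahan Dewasurendra. The price of obliviousness in noisy linear reconstruction. Manuscript, Johns Hopkins University.

Ilya Dumer. Covering spheres with spheres. *Discrete & Computational Geometry*, 38(4):665–679, 2007.

Yuval Filmus, Shay Moran, and Elizaveta Nesterova. Optimal reconstruction from linear queries. In *Conference on Learning Theory*, PMLR 336:2428–2476, 2026. arXiv:2605.19625.

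Heinrich Jung. Über die kleinste Kugel, die eine räumliche Figur einschließt. *Journal für die reine und angewandte Mathematik*, 123:241–257, 1901.

Tongseok Lim and Robert J. McCann. Geometrical bounds for variance and recentered moments. *Mathematics of Operations Research*, 47(1), 2022. arXiv:2001.11851.

Shay Moran and Elizaveta Nesterova. Reconstruction and secrecy under approximate distance queries. In *Advances in Neural Information Processing Systems*, volume 38, 2025.

C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

## A Jung's theorem

We recall the classical proof. Let $K\subset\mathbb R^d$ be compact with diameter $D>0$. Translate it so that a smallest enclosing ball has center $0$ and radius $R$.

The origin lies in the convex hull of the compact set $C=\{x\in K:\|x\|=R\}$. Otherwise some vector $w$ would have $\langle w,x\rangle>0$ on all of $C$, and moving the center slightly along $w$ would give a smaller enclosing ball.

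By Carathéodory's theorem, $0=\sum_{i=0}^d\lambda_ix_i$ for some $x_i\in C$ and weights $\lambda_i\ge0$ summing to $1$. Therefore

$$2R^2=\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2\le D^2\Big(1-\sum_i\lambda_i^2\Big)\le\frac{d}{d+1}\,D^2,$$

which says that $R\le J_dD/2$. $\square$
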